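# Size-Independent Computational Guarantees for Restarted PDHG for LP with Noisy Bounds and Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restarted primal-dual hybrid gradient method (rPDHG) is meant for very large linear optimization problems (LPs). Yet the known general bounds on the number of iterations it needs to approach an optimal solution grow with the number of variables. They rest on condition measures, such as LP sharpness, that are governed by the closest tie in the instance.

We show that independent noise in the variable bounds and costs gives every LP a form of sharpness that does not deteriorate with size. If a point has expected objective gap $\gamma$ per variable, then its mean squared distance to the optimum, measured within the range of the noise, is $O(\sqrt\gamma)$. The constant is absolute, the exponent is optimal, and the constraint matrix is arbitrary and unperturbed.

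Consequently, rPDHG identifies the optimal basis up to a fraction $\delta$ of the variables in $O(\mathcal K/\delta^3)$ iterations. On LPs with random capacities it reaches mean squared error $\delta$ in $O(\mathcal K/\delta^2)$ iterations. Here $\mathcal K$ involves only the norm of the matrix, the noise levels, and the root-mean-square size of the optimal solutions. Our mean-square guarantee is optimal among local first-order methods. The proof rests on a comparison principle that replaces the noisy LP by a problem with quadratic curvature.

## 1 Introduction, Motivations, and Main Results

This paper studies how the iteration count of first-order methods for LP depends on the size of the instance. We consider the standard form

$$
f^\star:=\min_{x\in\mathbb R^n}\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1.1}
$$

with $A\in\mathbb R^{m\times n}$ nonzero, and its Lagrangian $L(x,y):=c^\top x+b^\top y-y^\top Ax$. One step of PDHG [11] with step-sizes $\tau,\sigma$ is

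$$
x^{\rm new}=\big(x-\tau(c-A^\top y)\big)^+,\qquad y^{\rm new}=y+\sigma\big(b-A(2x^{\rm new}-x)\big). \tag{1.2}
$$

The restarted method, rPDHG, periodically restarts from the average of its recent iterates [7]. It is the base algorithm of the solver PDLP [6].

Our starting point is the analysis of Xiong and Freund [22]. Assuming $Ac=0$, they bound the number of iterations needed to come within a given distance of the optimal set by a logarithmic factor times

$$
\mathcal N=\kappa\Big(\frac1{\mu_p}+\frac1{\mu_d}\Big)\Big(\theta_p^\star+\theta_d^\star+\frac{\|x^\star\|}{\|b\|_Q}+\frac{\|s^\star\|}{\|c\|}\Big). \tag{1.3}
$$

Here $\kappa$ is the condition number of $A$, $\mu_p,\mu_d$ are the primal and dual LP sharpness, and $\theta_p^\star,\theta_d^\star$ are the limiting error ratios. Also $s^\star$ is an optimal dual slack and $\|b\|_Q=\|A^\dagger b\|$.

### 1.1 Motivating issues

The first issue is that (1.3) necessarily grows with the instance. Suppose $A$ has full row rank and the LP is primal and dual nondegenerate. Raising a nonbasic variable $x_i$ by $t$ along an edge costs $ts_i^\star$ and moves a distance of at least $t$. Hence $\mu_p\|c\|\le\|s^\star\|/\sqrt{n-m}$. Likewise $\mu_d\|b\|_Q\le\|x^\star\|/\sqrt m$. Therefore $\mathcal N\ge\sqrt n$ on every such instance, and one small reduced cost makes it far larger.

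Existing probabilistic analysis does not remove the dependence on size. For matrices with independent sub-Gaussian entries and $m$ not close to $n$, Xiong [21] bounds the time to identify the optimal basis by $\widetilde O(n^{2.5}m^{0.5})$.

The second issue is that the classical $O(1/T)$ guarantee after $T$ iterations, although free of condition measures, controls only the objective value and the infeasibility. It says nothing about which variables are positive at the optimum, or what their values are.

Random costs alone do not close this gap. Consider the constraints

$$
w_i+r_i=1\ \ (i\le k),\qquad w_i=w_{i+1}\ \ (i<k),\qquad w,r\ge0, \tag{1.4}
$$

with independent standard exponential costs on all variables. The two vertices have complementary supports, but their objective values differ by only $O(k^{-1/2})$ per variable in expectation. The optimal vertex is determined by the sign of a sum involving all the costs, and $o(k)$ of those costs do not suffice to predict it.

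So we ask whether some form of LP sharpness survives as $n\to\infty$, for an arbitrary constraint matrix. It does, provided the bounds are noisy as well as the costs.

### 1.2 New computational guarantees that do not depend on size

**Definition 1.1 (Noisy LP).** Let $(A,\bar b,\bar c)$ be any instance of (1.1) with an optimal solution. Fix $\alpha,\beta>0$ and a set $S\subseteq[n]$ of size $k\ge1$. For $i\in S$ let $\xi_i$ and $\zeta_i$ be exponential random variables with means $\alpha$ and $\beta$, all independent. For $i\notin S$ set $\xi_i=\zeta_i=0$. The *noisy LP* is (1.1) with

$$
b=\bar b+A\xi,\qquad c=\bar c+\zeta .
$$

In the variable $v=x-\xi$, the noise relaxes the bound $v_i\ge0$ to $v_i\ge-\xi_i$. It relaxes the dual constraints in the same way, so the noisy LP always has an optimal solution. Two cases are of particular interest.

* *A fully perturbed LP.* Take $S=[n]$. The optimal solution is then almost surely unique and nondegenerate, and its support is the optimal basis.
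* *Random capacities and profits.* For any matrix $G$ and any $g\ge0$, consider
$$
\max_{w\in\mathbb R^k}\ (\bar p+\zeta)^\top w\quad\text{s.t.}\quad Gw\le g,\ \ 0\le w\le\xi . \tag{1.5}
$$
Add slack variables, writing the capacities as $w+r=\xi$, and minimize $-\bar p^\top w+\zeta^\top r$. This is a noisy LP in which $S$ indexes $r$. Packing and circulation problems have this form.

**Definition 1.2 (Truncated distance).** For a level $\ell\in(0,\infty]$, let

$$
d_\ell(x,x')^2:=\frac1{\alpha^2k}\sum_{i\in S}\big(x_i\wedge\xi_i\wedge\alpha\ell-x_i'\wedge\xi_i\wedge\alpha\ell\big)^2 .
$$

Feasible points of (1.5) satisfy $r\le\xi$, so for them $d_\infty$ is the ordinary root-mean-square distance in $w$, in units of $\alpha$. For small $\ell$, the distance $d_\ell$ detects which variables are at their bounds.

**Main Result 1** (special case of Theorem 3.1). *Let $x$ be feasible for a noisy LP, chosen in any way after the noise is revealed. If $\mathbb E[c^\top x-f^\star]\le\gamma\,\alpha\beta k$, then*

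$$
\mathbb E\,d_\ell(x,x^\star)^2\le\min\{32,\,14\ell^{3/2}\}\sqrt\gamma .
$$

Let $x^\star,y^\star$ be the least-norm optimal solutions. Let $R_p,R_d>0$ be any numbers with $\mathbb E\|x^\star\|^2\le kR_p^2$ and $\mathbb E\|y^\star\|^2\le kR_d^2$, and define

$$
\mathcal K:=\frac{\|A\|\,R_pR_d}{\alpha\beta}. \tag{1.6}
$$

**Main Result 2** (less formal version of Theorems 3.2 and 5.1). *On every noisy LP:*

1. *After $O(\mathcal K/\delta^2)$ iterations, rPDHG has a point $x$ with $\mathbb E\,d_\infty(x,x^\star)^2\le\delta$.*
2. *After $O(\mathcal K/\delta^3)$ iterations, thresholding $x$ recovers the support of $x^\star$ in $S$ with at most $\delta k$ errors in expectation.*

*In the worst case, every local first-order method needs $\Omega(\mathcal K/\delta^2)$ iterations for either task.*

### 1.3 Remarks on the main results

**What the bound depends on.** None of $\kappa,\mu_p,\mu_d,\theta_p^\star,\theta_d^\star$ appears in (1.6). The dimension enters only through the normalization of the solution norms.

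For example, take (1.5) with $\alpha=\beta=1$ and a 0/1 matrix $G$ having between $1$ and $\Delta$ ones in each row and column. Suppose the entries of $g$ and $\bar p$ lie in $[0,\Delta]$. The row multipliers can be taken no larger than the largest profit in their row. Hence $\mathcal K$ is bounded by a function of $\Delta$ alone, whatever the size and structure of $G$.

**Where the curvature comes from.** Suppose $\alpha=\beta=1$ and $\{w\ge0:Gw\le g\}$ is bounded. Proposition 4.2 shows that the solution of (1.5) has *exactly* the same distribution as the solution of

$$
\max_w\ \bar p^\top w-\tfrac12\|\xi-w\|^2\quad\text{s.t.}\quad Gw\le g,\ \ 0\le w\le\xi . \tag{1.7}
$$

An identity in distribution does not by itself control near-optimal points. For that we prove an accompanying inequality that remains valid under nonconvex perturbations of the objective.

**Stability and locality.** Xiong and Freund show that LP sharpness equals the smallest relative change of cost that brings in a new optimal solution. Corollary 5.2 is a size-independent counterpart: the solution of (1.5) is Hölder stable with exponent $1/3$, even under adversarial changes of the profits.

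Theorem 3.2 also covers PDHG without restarts. So when $\mathcal K$ is bounded, a typical coordinate of the solution of (1.5) is nearly determined by the data within a bounded distance of it in the constraint graph.

**Other problems and methods.** Theorem 3.1 allows arbitrary convex constraints and objectives. It converts any algorithm's guarantee on the objective gap into a guarantee on the solution.

**Limitations.** The guarantees concern the noisy instance, and they weaken as $\alpha\beta\to0$. They are averages over coordinates, and the dependence on $\delta$ is polynomial rather than logarithmic, as Theorem 5.1 shows it must be for local methods. For support recovery we leave open whether the right exponent of $1/\delta$ is $2$, $3$, or in between. We have not optimized constants.

### 1.4 Related works

Linear convergence of rPDHG for LP was proved in [7]. Later bounds use LP sharpness and limiting error ratios [22], near-degeneracy [18], total unimodularity [15], or the geometry of level sets [23]. The diameter of a level set is one of the condition measures in [23], and Theorem 3.1 bounds a truncated version of it for all matrices at once. A first-order method whose complexity is polynomial in the dimension and the circuit imbalance is given in [13].

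The probabilistic analyses of first-order methods in [5, 21] randomize the matrix, as in the original smoothed analysis [19], and their bounds are polynomial in the dimension. Exponential perturbations of right-hand sides and bounds were used to analyze the simplex method in [8, 16]. LPs with an arbitrary matrix and random costs go back at least to [14]. Our Lemma 2.2 is a standard argument of the type used in [9].

The property that all near-optimal solutions are close to the optimum is Aldous's *asymptotic essential uniqueness*, which he proved for the random assignment problem [2]. The associated scaling exponent was studied in [4] and determined for spanning trees in [3]. The property fails in models with multiple valleys [12]. Those results concern particular models, whereas Theorem 3.1 covers every convex problem with our noise.

It is known that the *mean* of a randomly perturbed solution solves a regularized problem [1, 10]. That fact does not control the near-optimal points of an individual instance. Our comparison principle combines the rearrangement inequality of Lorentz [17] and Tchen [20] with Lindeberg's method of replacing one coordinate at a time.

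### 1.5 Notation

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $t^+=t\vee0$ and $t^-=(-t)\vee0$. These operations act coordinatewise on vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides only absolute constants.

### 1.6 Organization

Section 2 contains preliminaries. Section 3 states the growth bound and derives the computational guarantees from it. Section 4 proves the growth bound. Section 5 treats optimality, stability, and other noise distributions. The appendices contain the remaining proofs.

## 2 Preliminaries for PDHG and Noisy LP

### 2.1 Sublinear convergence of rPDHG

Suppose $\tau\sigma\|A\|^2<1$. For $z=(x,y)$, the norm associated with (1.2) is given by

$$
\|z\|_M^2:=\|x\|^2/\tau+2y^\top Ax+\|y\|^2/\sigma .
$$

The normalized duality gap of [7] is

$$
\rho(r;z):=\frac1r\max\{L(x,\hat y)-L(\hat x,y):\ \hat x\ge0,\ \|\hat z-z\|_M\le r\}.
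$$

Let $\bar z^t$ be the average of the first $t$ PDHG iterates from $z^0$. We use two known facts ([7]; see also [22, Section 2.2]). For every saddlepoint $z^\star$,

$$
\|\bar z^t-z^\star\|_M\le\|z^0-z^\star\|_M,\qquad \rho\big(\|\bar z^t-z^0\|_M;\bar z^t\big)\le\frac{4\|z^0-z^\star\|_M}{t}. \tag{2.1}
$$

By rPDHG we mean the method analyzed in [22]. It starts at $(0,0)$ and restarts after one step. From then on, it restarts from the current average as soon as the normalized gap in (2.1) is at most $1/e$ times its value at the previous restart. It stops if it reaches a saddlepoint.

Throughout, $x^{(T)}$ denotes either of two points: the primal part of the latest restart point after $T\ge1$ steps of rPDHG, or the primal average of $T$ steps of PDHG from $(0,0)$ without restarts.

**Lemma 2.1.** *Let $D^2:=\|x^\star\|^2/\tau+\|y^\star\|^2/\sigma$. Then $x^{(T)}\ge0$ and*

$$
c^\top x^{(T)}-f^\star\le\frac{112D^2}{T},\qquad \sqrt\sigma\,\|Ax^{(T)}-b\|\le\frac{40D}{T}.
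$$

### 2.2 Small positive variables are rare

**Lemma 2.2.** *Almost surely, all optimal solutions of a noisy LP agree on $S$. Moreover, $\Pr[0<x_i^\star<\alpha\ell]\le\ell$ for all $i\in S$ and $\ell>0$.*

Both lemmas are proved in Appendix A.

## 3 Computational Guarantees for PDHG with Restarts

### 3.1 The growth bound and the iteration bounds

Let $H:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a nonrandom closed convex function that is finite at some $v^0$ with $v_S^0\ge0$. With $\xi,\zeta$ as in Definition 1.1, define

$$
F(x):=\begin{cases}H(x-\xi)+\zeta^\top(x-\xi)&\text{if }x_S\ge0,\\ +\infty&\text{otherwise.}\end{cases} \tag{3.1}
$$

**Theorem 3.1.** *Suppose $F^\star:=\inf F$ is almost surely finite. Let $x,x'$ be random vectors, depending on the noise in any way, such that*

$$
\mathbb E\big[F(x)+F(x')-2F^\star\big]\le\gamma\,\alpha\beta k .
$$

*Then for every $\ell\in(0,\infty]$,*

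$$
\mathbb E\,d_\ell(x,x')^2\le\min\{32,\,14\ell^{3/2}\}\sqrt\gamma .
$$

Main Result 1 is the case in which $x'=x^\star$ and $H(v)=\bar c^\top v$ on the domain $\{v:Av=\bar b,\ v_j\ge0\text{ for }j\notin S\}$. Theorem 3.1 is proved in Section 4.

**Theorem 3.2.** *Consider a noisy LP and the step-sizes*

$$
\tau=\frac{R_p}{2\|A\|R_d},\qquad\sigma=\frac{R_d}{2\|A\|R_p}.
$$

*Let $\gamma_T:=688\,\mathcal K/T$. Then*

$$
\mathbb E\,d_\infty(x^{(T)},x^\star)^2\le32\sqrt{\gamma_T}. \tag{3.2}
$$

*Furthermore, for finite $\ell>0$ let $B^\star:=\{i\in S:x_i^\star>0\}$ and $B^{(T)}:=\{i\in S:x_i^{(T)}>\alpha\ell/2\}$. Their symmetric difference satisfies*

$$
\frac1k\,\mathbb E\,|B^{(T)}\triangle B^\star|\le2\ell+56\sqrt{\gamma_T/\ell}. \tag{3.3}
$$

Inequality (3.2) gives the first part of Main Result 2. Inequality (3.3) with $\ell=\delta/4$ gives the second.

For problem (1.5), let $\hat w:=(\xi-r^{(T)})^+$. Since $\hat w=\xi-r^{(T)}\wedge\xi$ and $w^\star=\xi-r^\star\wedge\xi$, inequality (3.2) becomes a bound on the untruncated distance:

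$$
\frac1k\,\mathbb E\|\hat w-w^\star\|^2\le840\,\alpha^2\sqrt{\mathcal K/T}.
$$

### 3.2 Proof of Theorem 3.2

The iterate is generally infeasible, so we apply Theorem 3.1 to a penalized problem. Let $\nu:=40/(\sigma T)$ and

$$
H(v):=\bar c^\top v+\frac1{2\nu}\|Av-\bar b\|^2\quad\text{on the domain }\{v:v_j\ge0\text{ for }j\notin S\}.
$$

Up to an additive term independent of $x$, which we drop, $F(x)=c^\top x+\frac1{2\nu}\|Ax-b\|^2$ on $x\ge0$.

Dual feasibility gives $c^\top x\ge f^\star+(y^\star)^\top(Ax-b)$ for all $x\ge0$. Hence

$$
F^\star\ge f^\star-\frac\nu2\|y^\star\|^2\ge f^\star-\frac{20D^2}T .
$$

Also $F(x^\star)=f^\star$, and Lemma 2.1 gives $F(x^{(T)})\le f^\star+(112+20)D^2/T$. Therefore

$$
F(x^{(T)})+F(x^\star)-2F^\star\le\frac{172D^2}T .
$$

Our step-sizes give $\mathbb E D^2\le4k\|A\|R_pR_d=4\mathcal K\alpha\beta k$. So Theorem 3.1 applies with $\gamma=\gamma_T$, and (3.2) follows.

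For (3.3), call $i\in S$ *exceptional* if $\xi_i<\alpha\ell$ or $0<x_i^\star<\alpha\ell$. By Lemma 2.2, each index is exceptional with probability at most $2\ell$.

For a nonexceptional index, the truncation in $d_\ell$ occurs at $\alpha\ell$, and $x_i^\star$ is either $0$ or at least $\alpha\ell$. If such an index lies in $B^{(T)}\triangle B^\star$, it therefore contributes at least $\ell^2/4$ to $k\,d_\ell(x^{(T)},x^\star)^2$. Thus

$$
\frac1k\,\mathbb E|B^{(T)}\triangle B^\star|\le2\ell+\frac4{\ell^2}\cdot14\ell^{3/2}\sqrt{\gamma_T},
$$

which is (3.3). ∎

**Remark 3.3 (Other step-sizes).** The same proof covers any nonrandom step-sizes with $\tau\sigma\|A\|^2<1$, with $\gamma_T=172\,(R_p^2/\tau+R_d^2/\sigma)/(\alpha\beta T)$. The method therefore does not need to know $R_p$ or $R_d$.

## 4 A Comparison Principle and the Proof of Theorem 3.1

By rescaling the variables and the objective, we assume $\alpha=\beta=1$ in this section.

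### 4.1 Comparing random separable objectives

**Definition 4.1.** A *profile* is a random function of the form

$$
f(t)=\int_0^t\varphi(u)\,du\quad(t\ge-\chi),\qquad f(t)=+\infty\quad(t<-\chi),
$$

where $\chi\ge0$ and the slope $\varphi$ are random. We set $\varphi=-\infty$ on $(-\infty,-\chi]$.

For each $R$ we require the restriction of $\varphi$ to $(-\chi,\infty)\cap[-R,R]$ to be bounded below by a nonrandom constant, and to have integrable supremum norm and total variation.

The *tail function* of $f$ is $\Gamma(t,s):=\Pr[\varphi(t)>s]$ for $(t,s)\in\mathbb R^2$. The profile is *ordered* if there is one real random variable $\eta$ such that, for every $t$, $\varphi(t)$ is a nondecreasing function of $\eta$.

The tail function records the distribution of the slope at each point separately. It ignores the dependence between slopes at different points.

**Lemma 4.1 (Comparison principle).** *Let $H:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with bounded domain, and finite at some $v^0$ with $v_S^0\ge0$. Let $(f_i)_{i\in S}$ and $(\tilde f_i)_{i\in S}$ each be a family of independent profiles, with tail functions $\Gamma_i$ and $\tilde\Gamma_i$. Define*

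$$
V:=\min_v\Big\{H(v)+\sum_{i\in S}f_i(v_i)\Big\},\qquad \tilde V:=\min_v\Big\{H(v)+\sum_{i\in S}\tilde f_i(v_i)\Big\}.
$$

1. *If every $\tilde f_i$ is ordered, then $\mathbb EV\ge\mathbb E\tilde V-\sum_{i\in S}\|\Gamma_i-\tilde\Gamma_i\|_{L^1(\mathbb R^2)}$.*
2. *If $H$ and all the profiles are convex and $\Gamma_i=\tilde\Gamma_i$ for all $i$, then $\mathbb EV=\mathbb E\tilde V$.*

The proof uses the following form of the Lorentz–Tchen inequality [17, 20]. Let $\Psi:\mathbb R^N\to\mathbb R$ be Lipschitz and *submodular*, meaning that $\Psi(p\vee p')+\Psi(p\wedge p')\le\Psi(p)+\Psi(p')$. Let $X$ be an integrable random vector whose coordinates have quantile functions $Q_j$, and let $U$ be uniform on $(0,1)$. Then

$$
\mathbb E\Psi(X)\ge\mathbb E\Psi\big(Q_1(U),\dots,Q_N(U)\big). \tag{4.1}
$$

*Proof of Lemma 4.1.*

*Reduction to one variable.* Take the two families to be independent of each other, and replace $f_i$ by $\tilde f_i$ one index at a time. At the step for index $i$, condition on the other profiles and minimize over the other coordinates.

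This leaves a function $h(v_i)$ that is lower semicontinuous, has its domain in some interval $[-R,R]$, and is finite at $t_0:=v_i^0\ge0$. In case 2 it is also convex. It thus suffices to compare $\mathbb E\min(h+f)$ with $\mathbb E\min(h+\tilde f)$ for a fixed such $h$ and one pair of profiles.

*Reduction to finite slopes.* For large $\Lambda$, replace $\varphi$ by $\varphi\vee(-\Lambda)$, and let $f_\Lambda$ be its integral from $0$. On $[-R,R]$ this changes only the infinite slopes. The functions $f_\Lambda$ are continuous and increase to $f$ there as $\Lambda\to\infty$.

By compactness, $\min(h+f_\Lambda)$ increases to $\min(h+f)$, so the expectations converge. The same holds for $\tilde f$. The operation preserves convexity and orderedness, and it does not increase $|\Gamma-\tilde\Gamma|$. We may therefore assume that both slopes are finite on $[-R,R]$, with integrable supremum norm and total variation.

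*Part 2.* For the convex function $h+f$,

$$
\min(h+f)=h(t_0)+\int_0^{t_0}\varphi(t)\,dt-\int_{t>t_0}\big(h'(t)+\varphi(t)\big)^-dt-\int_{t<t_0}\big(h'(t)+\varphi(t)\big)^+dt,
$$

where the last two integrals are over the interior of the domain of $h$. Each integrand involves the slope at a single point. By Fubini's theorem the expectation depends only on $\Gamma$.

*Part 1.* Partition $[-R,R]$ into intervals $I_1,\dots,I_N$ of length $\epsilon$. Let $E(t):=\int|\Gamma(t,s)-\tilde\Gamma(t,s)|\,ds$, and choose $t_j\in I_j$ with $\epsilon E(t_j)\le\int_{I_j}E$. Define

$$
a_j(t):=\int_0^t\mathbf 1_{I_j}(u)\,du,\qquad\Psi(p):=\min_t\{h(t)+p^\top a(t)\}.
$$

Each $a_j$ is nondecreasing, and $|\Psi(p)-\Psi(p')|\le\epsilon\|p-p'\|_1$.

The function $\Psi$ is submodular. Indeed, let $t,t'$ attain the minima for $p,p'$, and suppose without loss of generality that $t\le t'$. Using $t$ for $p\vee p'$ and $t'$ for $p\wedge p'$ gives

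$$
\Psi(p\vee p')+\Psi(p\wedge p')\le\Psi(p)+\Psi(p')+\big((p'-p)^+\big)^\top\big(a(t)-a(t')\big)\le\Psi(p)+\Psi(p').
$$

Let $X_j:=\varphi(t_j)$ and $\tilde X_j:=\tilde\varphi(t_j)$, with quantile functions $Q_j$ and $\tilde Q_j$. Since $\tilde f$ is ordered, $\tilde X$ has the distribution of $(\tilde Q_j(U))_j$. The $L^1$ distance between two quantile functions equals that between the corresponding distribution functions, so $\mathbb E|Q_j(U)-\tilde Q_j(U)|=E(t_j)$. Now (4.1) yields

$$
\mathbb E\Psi(X)\ge\mathbb E\Psi(\tilde X)-\epsilon\sum_jE(t_j)\ge\mathbb E\Psi(\tilde X)-\|\Gamma-\tilde\Gamma\|_{L^1}.
$$

Finally, $|\Psi(X)-\min(h+f)|$ is at most $\epsilon$ times the total variation of $\varphi$ on $[-R,R]$, and likewise for $\tilde X$. Letting $\epsilon\to0$ completes the proof. ∎

### 4.2 The quadratic surrogate

In the variable $v=x-\xi$, the function (3.1) equals $H(v)+\sum_{i\in S}f_i(v_i)$, where

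$$
f_i(t)=\zeta_it\quad(t\ge-\xi_i).
$$

From now on we regard $F$ as a function of $v$. Let $\eta_i$ be independent standard exponential variables, and define the surrogate profiles

$$
\tilde f_i(t):=\eta_it+\tfrac12(t^-)^2\quad(t\ge-\eta_i). \tag{4.2}
$$

The slope of $\tilde f_i$ is $\eta_i-t^-$ when $\eta_i>t^-$, so $\tilde f_i$ is convex and ordered. Let $P(s):=\min\{1,e^{-s}\}$. By the memoryless property,

$$
\Gamma_i(t,s)=e^{-t^-}P(s)=\tilde\Gamma_i(t,s). \tag{4.3}
$$

The next proposition is not needed for Theorem 3.1, but it explains the role of the surrogate.

**Proposition 4.2.** *If $C:=\{w\ge0:Gw\le g\}$ is bounded, then the solutions of (1.5) and (1.7) have the same distribution.*

*Proof.* Put $v=-w$. For $u\in\mathbb R^k$ and $\epsilon\ge0$, let $H(v)=\bar p^\top v+\epsilon e^{u^\top v}$ on $-C$. By (4.3) and Lemma 4.1(2), $\mathbb EV=\mathbb E\tilde V$ for every $\epsilon$.

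At $\epsilon=0$ the two problems are (1.5) and, up to an additive term, (1.7) with $\eta$ in place of $\xi$. Their minimizers $v^\star$ and $\tilde v$ are almost surely unique, by Lemma 2.2 and strict convexity respectively. Taking right derivatives at $\epsilon=0$, with bounded convergence, gives $\mathbb Ee^{u^\top v^\star}=\mathbb Ee^{u^\top\tilde v}$. This holds for all $u$, so the distributions agree. ∎

### 4.3 A second-difference lemma and the proof of Theorem 3.1

We use a standard inequality. If $\phi$ is convex with a 1-Lipschitz gradient, then

$$
\phi(v)\ge\phi(v')+\nabla\phi(v')^\top(v-v')+\tfrac12\|\nabla\phi(v)-\nabla\phi(v')\|^2. \tag{4.4}
$$

Define the random test function

$$
\psi(v):=\sum_{i\in S}\psi_i(v_i),\qquad\psi_i(t):=\tfrac12\Big[\big(t+(\xi_i-\ell)^+\big)^-\Big]^2 .
$$

It is convex with a 1-Lipschitz gradient, and $\psi_i'(v_i)=x_i\wedge\xi_i\wedge\ell-\xi_i\wedge\ell$. Thus $\|\nabla\psi(v)-\nabla\psi(v')\|^2=k\,d_\ell(x,x')^2$. Applying (4.4) twice at the midpoint $\bar v:=(v+v')/2$ gives

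$$
\frac k4\,d_\ell(x,x')^2\le\psi(v)+\psi(v')-2\psi(\bar v). \tag{4.5}
$$

So it suffices to show that $\psi$ is nearly constant on the near-optimal set. The next lemma does this by tilting the objective by $\psi$ in both directions. One of the two tilts is nonconvex.

**Lemma 4.3.** *Suppose $H$ is as in Section 3.1 and has bounded domain. For $\lambda>0$ let $V:=\min F$ and $V^\pm:=\min(F\pm\lambda\psi)$. Then*

$$
\mathbb E[2V-V^+-V^-]\le2\lambda^2\omega k,\qquad\text{where }\omega:=\min\{2,\ell^3/3\}.
$$

*Proof.* *The tilted profiles.* The functions $f_i^\pm:=f_i\pm\lambda\psi_i$ are profiles, and they agree with $f_i$ on $t\ge0$.

Consider $t=-a<0$. Conditional on $\xi_i>a$, the excess $Z:=\xi_i-a$ is standard exponential, and $\psi_i'(-a)=-Y_a$, where

$$
Y_a:=\big(a\wedge(\ell-Z)\big)^+ .
$$

The tail function of $f_i^\pm$ is therefore

$$
\Gamma^\pm(-a,s)=e^{-a}\,\mathbb E\,P(s\pm\lambda Y_a).
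$$

*The tilted surrogates.* Let $\bar Y(a):=\mathbb EY_a$, which is nonnegative and nondecreasing. Let $J(a):=\int_0^a\bar Y(u)\,du$, and define

$$
\tilde f_i^\pm(t):=\tilde f_i(t)\pm\lambda J(t^-).
$$

These profiles are ordered, because the added term is nonrandom. Their tail functions agree with $\Gamma^\pm$ on $t\ge0$, and

$$
\tilde\Gamma^\pm(-a,s)=e^{-a}P\big(s\pm\lambda\bar Y(a)\big).
$$

The derivative $P'$ has total variation $2$, so for every real $u$,

$$
\int|P(s+u)-P(s)-uP'(s)|\,ds\le u^2 .
$$

Apply this with the mean-zero random shift $u=\pm\lambda(Y_a-\bar Y(a))$. The linear term has expectation zero, and we obtain

$$
\|\Gamma^\pm-\tilde\Gamma^\pm\|_{L^1}\le\lambda^2\int_0^\infty e^{-a}\operatorname{Var}(Y_a)\,da .
$$

Let $\tilde V$ and $\tilde V^\pm$ be the minimum values for the profiles $\tilde f_i$ and $\tilde f_i^\pm$. Apply Lemma 4.1(2) to $V$ and Lemma 4.1(1) to $V^\pm$. This gives

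$$
\mathbb E[2V-V^+-V^-]\le\mathbb E[2\tilde V-\tilde V^+-\tilde V^-]+2\lambda^2k\int_0^\infty e^{-a}\operatorname{Var}(Y_a)\,da. \tag{4.6}
$$

*Curvature of the surrogate.* Let $\tilde v$ minimize $\tilde F(v):=H(v)+\sum_{i\in S}\tilde f_i(v_i)$. By (4.2), $\tilde F$ is a convex function plus $\frac12\|v_S^-\|^2$. The optimality condition at $\tilde v$ and (4.4) imply

$$
\tilde F(v)\ge\tilde V+\tfrac12\sum_{i\in S}(v_i^--\tilde v_i^-)^2 .
$$

On the domain of $\tilde F$ we have $v_i^-\le\eta_i$, so $|J(v_i^-)-J(\tilde v_i^-)|\le\bar Y(\eta_i)\,|v_i^--\tilde v_i^-|$. Completing the square in each coordinate yields

$$
\tilde V^\pm\ge\tilde V\pm\lambda\sum_{i\in S}J(\tilde v_i^-)-\frac{\lambda^2}2\sum_{i\in S}\bar Y(\eta_i)^2 .
$$

When the two inequalities are added, the terms linear in $\lambda$ cancel. Hence

$$
\mathbb E[2\tilde V-\tilde V^+-\tilde V^-]\le\lambda^2k\int_0^\infty e^{-a}\bar Y(a)^2\,da. \tag{4.7}
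$$

Together, (4.6) and (4.7) give the upper bound $2\lambda^2k\int_0^\infty e^{-a}\,\mathbb EY_a^2\,da$. The integral is at most $2$ because $Y_a\le a$. It is at most $\ell^3/3$ because $\mathbb EY_a^2\le\int_0^\ell(\ell-u)^2du$. ∎

*Proof of Theorem 3.1.* For each integer $R\ge\|v^0\|_\infty$, restrict $H$ to $[-R,R]^n$, and let $W_R:=2V-V^+-V^-$ for the restricted problem. Evaluating both tilts at a minimizer shows that $W_R\ge0$. By Lemma 4.3 and Fatou's lemma, $W:=\liminf_RW_R$ satisfies $\mathbb EW\le2\lambda^2\omega k$.

Write $e(v):=F(v)-F^\star$. Let $v,u$ be in the domain of $F$. For all large $R$, the restricted problem satisfies

$$
V^-\le F(v)-\lambda\psi(v),\qquad V^+\le F(u)+\lambda\psi(u),\qquad V\ge F^\star .
$$

It follows that, simultaneously for all such $v$ and $u$,

$$
\lambda\big(\psi(v)-\psi(u)\big)\le e(v)+e(u)+W .
$$

Apply this to the pairs $(v,\bar v)$ and $(v',\bar v)$, where $v=x-\xi$ and $v'=x'-\xi$. Convexity gives $2e(\bar v)\le e(v)+e(v')$. Combining these inequalities with (4.5),

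$$
k\,d_\ell(x,x')^2\le\frac8\lambda\big(e(v)+e(v')+W\big). \tag{4.8}
$$

Taking expectations gives $\mathbb E\,d_\ell(x,x')^2\le8\gamma/\lambda+16\lambda\omega$. The infimum over $\lambda>0$ is $16\sqrt{2\omega\gamma}$, which is at most $\min\{32,14\ell^{3/2}\}\sqrt\gamma$. ∎

## 5 Optimality, Stability, and Other Noise Distributions

### 5.1 The growth bound cannot be improved

Let $\alpha=\beta=1$. Suppose the variables in $S$ appear in no equation and have nominal cost zero, so that $x_S^\star=0$. For $p,\ell\in(0,1]$, modify $x^\star$ by setting $x_i=\ell$ whenever $i\in S$ and $\zeta_i\le p$.

The expected gap per noisy variable is at most $\gamma:=\ell p^2/2$, while

$$
\mathbb E\,d_\ell(x,x^\star)^2\ge(1-e^{-p})e^{-\ell}\ell^2\ge\tfrac14\,\ell^{3/2}\sqrt\gamma .
$$

Thus both exponents in Theorem 3.1 are optimal.

The truncation is also necessary in general. Take the nominal constraints $x_i=t$ for $i\in S$, with an unperturbed variable $t\in[0,1]$, and let $\bar c_i=-1$ on $S$. In the noisy LP, $x_i=t+\xi_i$. Moving $t$ from $0$ to $1$ changes every $x_i$ by $1$, but changes the objective by only $O(\sqrt k)$ in expectation.

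### 5.2 A lower bound for local first-order methods

Consider the bipartite graph that joins row $j$ to column $i$ when $A_{ji}\ne0$. Call a method *local* if, after $T$ iterations, its output for each variable depends only on $A$ and on the entries of $b$ and $c$ within distance $2T$ of that variable.

This class contains PDHG with any prescribed step-sizes, averaging, and restart times. In particular, it contains the unrestarted method of Theorem 3.2.

**Theorem 5.1.** *Let $\delta\in(0,1]$ and let $N\ge\delta^{-2}$ be an integer. There are two noisy LPs with the same matrix and with $\mathcal K\le30\delta^2N$ such that the following holds for every local method and every $T\le N$.*

1. *Its output $x$ has $\mathbb E\,d_\infty(x,x^\star)^2\ge\delta/4$ on one of the two LPs.*
2. *Its estimate of $B^\star$ has at least $\delta k/4$ expected errors on one of the two LPs.*

*Proof.* Let $\alpha=\beta=1$ and $k\ge\delta^{-2}$. For a price $\pi\in\{0,\delta\}$, consider

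$$
\begin{aligned}
\min\ \ &\zeta^\top r-\pi\sqrt k\,q_N\\
\text{s.t.}\ \ &w+r=\xi,\qquad k^{-1/2}\textstyle\sum_iw_i+q_1=\sqrt k,\qquad q_{j+1}-q_j=0\ \ (j<N),\qquad w,r\ge0 .
\end{aligned}
$$

Write each free variable $q_j$ as a difference of two nonnegative variables. This is a noisy LP in which $S$ indexes $r$, and $\|A\|\le6$.

Eliminating $q$ turns the objective into $\zeta^\top r+\pi\sum_iw_i$ plus a constant. Hence $r_i^\star=\xi_i\mathbf 1[\zeta_i<\pi]$, and

$$
\mathbb E(q_j^\star)^2=k(1-e^{-\pi})^2+\operatorname{Var}(w_1^\star)\le\delta^2k+2\le3\delta^2k .
$$

An optimal dual solution assigns $\zeta_i\wedge\pi$ to the $i$-th capacity row and $-\pi\sqrt k$ to each of the other $N$ rows. We may thus take $R_p=R_d=\delta\sqrt{5N}$, which gives $\mathcal K\le30\delta^2N$.

Use the same noise for both prices. The instances differ only in the cost of $q_N$, which is at distance $2N+2$ from every $r_i$. So a local method with $T\le N$ produces the same output on $S$ for both.

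The two optimal solutions have expected squared $d_\infty$-distance $2(1-e^{-\delta})\ge\delta$. Their supports differ in $(1-e^{-\delta})k\ge\delta k/2$ indices of $S$ in expectation. Both assertions follow from the triangle inequality. ∎

### 5.3 Stability under perturbation

**Corollary 5.2.** *Let $w^\star$ solve (1.5). Let $w'$ solve (1.5) after the profits are changed by a vector $\Delta p$, which may depend on the noise and satisfies $\|\Delta p\|\le\varepsilon\beta\sqrt k$. Then*

$$
\Big(\frac1k\,\mathbb E\|w'-w^\star\|^2\Big)^{1/2}\le11\,\alpha\,\varepsilon^{1/3}.
$$

*Proof.* Denote the left-hand side by $\alpha u$. It is finite because both solutions lie in $[0,\xi]$. By optimality of $w'$, its gap for the original profits is at most $\|\Delta p\|\,\|w'-w^\star\|$. Main Result 1 therefore applies with $\gamma=\varepsilon u$. It gives $u^2\le32\sqrt{\varepsilon u}$, so $u^3\le1024\,\varepsilon$. ∎

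### 5.4 Other noise distributions

Exponential noise makes the surrogate exactly quadratic, but the size-independent growth does not rely on it.

**Theorem 5.3.** *In Theorem 3.1, let the variables $\xi_i/\alpha$ and $\zeta_i/\beta$, $i\in S$, instead be any independent, nonnegative, integrable random variables with densities. Suppose the density of each $\zeta_i/\beta$ is at most $1$, and*

$$
\Pr[\xi_i/\alpha>a+t]\le e^{-t}\Pr[\xi_i/\alpha>a]\qquad\text{for all }a,t\ge0 .
$$

*Then, for $0<\gamma\le1/4$,*

$$
\mathbb E\,d_\infty(x,x')^2=O\big(\sqrt\gamma\,\ln^{3/2}(1/\gamma)\big).
$$

The hypotheses hold for uniform noise on $[0,\alpha]$ and $[0,\beta]$, and for suitably scaled half-normal noise. The derivation of (3.2) then applies unchanged, at the cost of the logarithmic factor. The proof is in Appendix B.

## Appendix

### A Proofs for Section 2

*Proof of Lemma 2.1.* Let $\bar D:=\sqrt2D$, so that $\|z^\star\|_M\le\bar D$. By (2.1), every restart point and every average lies within $\bar D$ of $z^\star$. Hence each radius $r$ used in (2.1) is at most $2\bar D$. We may assume that the point in question is not a saddlepoint.

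Let $\rho_j$ be the normalized gap at the $j$-th restart. Then $\rho_1\le4\bar D$ and $\rho_{j+1}\le\rho_j/e$. By (2.1), the next restart occurs within $4e\bar D/\rho_j+1\le15\bar D/\rho_j$ steps. If the latest restart after $T$ steps has index $j_0$, then

$$
T\le1+\sum_{j\le j_0}\frac{15\bar D}{\rho_j}\le\Big(4+\frac{15e}{e-1}\Big)\frac{\bar D}{\rho_{j_0}}\le\frac{28\bar D}{\rho_{j_0}}.
$$

So the point $z=(x,y)$ with $x=x^{(T)}$ has normalized gap $\rho\le28\bar D/T$. Without restarts, this bound follows directly from (2.1).

The expression $L(x,\hat y)-L(\hat x,y)$ is affine in $\hat z$ and vanishes at $\hat z=z$. Consequently, whenever $\hat x\ge0$,

$$
L(x,\hat y)-L(\hat x,y)\le\rho\max\{r,\|\hat z-z\|_M\}.
$$

First take $\hat z=(x^\star,0)$. Its distance from $z$ is at most $\bar D+\|y^\star\|/\sqrt\sigma\le2\bar D$, so

$$
c^\top x-f^\star\le2\bar D\rho\le112D^2/T .
$$

Next take $\hat z=(x,\,y+t(b-Ax))$ and let $t\to\infty$. This gives $\sqrt\sigma\|Ax-b\|\le\rho\le40D/T$. ∎

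*Proof of Lemma 2.2.* For fixed $\xi$, the optimal value is a finite concave function of $\zeta_S$ on the open positive orthant. Every optimal $x_S$ is a supergradient of this function. A concave function is differentiable almost everywhere, which proves the first assertion.

Now fix all the noise except $\xi_i$, and let

$$
h(t):=\inf\{c^\top v:\ Av=\bar b,\ v_i=t,\ v_j\ge-\xi_j\text{ for }j\ne i\}.
$$

This convex function does not depend on $\xi_i$. Almost surely, $x_i^\star-\xi_i$ is its unique minimizer on $[-\xi_i,\infty)$.

If $x_i^\star>0$, that minimizer is interior, so it is also the unique minimizer $t_0$ of $h$ on $\mathbb R$. The event $0<x_i^\star<\alpha\ell$ thus forces $\xi_i$ into the fixed interval $(-t_0,-t_0+\alpha\ell)$. The density of $\xi_i$ is at most $1/\alpha$, so this has probability at most $\ell$. ∎

### B Proof of Theorem 5.3

Assume $\alpha=\beta=1$, and drop the index $i$. Let $\Sigma(a):=\Pr[\xi>a]$. For $p\in(0,1)$ choose $q(p)$ with $\Pr[\zeta>q(p)]=p$. The density bound gives $q(p)-q(p')\ge p'-p$ for $p<p'$.

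Let $U$ be uniform on $(0,1)$, and define $\chi$ by $\Sigma(\chi)=U$. Since $\Sigma(a)\le e^{-a}$, we have $\chi\le\ln(1/U)$. Define the surrogate $\tilde f$ on $[-\chi,\infty)$ by the slope

$$
\tilde\varphi(t):=q\big(U/\Sigma(t^-)\big)\qquad(t>-\chi).
$$

This slope is nondecreasing in $t$ and in $-U$, and it lies in $[0,q(U)]$. So $\tilde f$ is a convex ordered profile. Its tail function is $\Sigma(t^-)\Pr[\zeta>s]$, the same as that of $f$.

For $-\chi<t<t'\le0$,

$$
\tilde\varphi(t')-\tilde\varphi(t)\ge\frac U{\Sigma(-t)}-\frac U{\Sigma(-t')}\ge U(e^{t'-t}-1)\ge U(t'-t).
$$

Hence $\tilde f(t)-\frac U2(t^-)^2$ is convex. For $H$ with bounded domain, the argument of Lemma 4.3 gives

$$
\tilde F(v)\ge\tilde V+\tfrac12\sum_{i\in S}U_i(v_i^--\tilde v_i^-)^2 .
$$

For $\ell=\infty$, the test function $\psi(v)=\frac12\|v_S^-\|^2$ is nonrandom. Adding $\pm\lambda\psi$ to both problems keeps their tail functions equal and the surrogates ordered. Lemma 4.1 therefore gives

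$$
\mathbb E[2V-V^+-V^-]\le\mathbb E[2\tilde V-\tilde V^+-\tilde V^-].
$$

On the domain of $\tilde F$, the difference $u_i:=|v_i^--\tilde v_i^-|$ is at most $\chi_i$, and $|\psi_i(v_i)-\psi_i(\tilde v_i)|\le\chi_iu_i$. Thus

$$
2\tilde V-\tilde V^+-\tilde V^-\le2\sum_{i\in S}\ \max_{0\le u\le\chi_i}\Big(\lambda\chi_iu-\frac{U_i}2u^2\Big)\le2\sum_{i\in S}\ln^2(1/U_i)\min\Big\{\lambda,\frac{\lambda^2}{U_i}\Big\}.
$$

For $\lambda\le1/2$, the expectation of the right-hand side is $O(k\lambda^2\ln^3(1/\lambda))$. The derivation of (4.8) is unchanged, so

$$
\mathbb E\,d_\infty(x,x')^2\le8\gamma/\lambda+O\big(\lambda\ln^3(1/\lambda)\big).
$$

Choosing $\lambda=\sqrt\gamma\,\ln^{-3/2}(1/\gamma)$ completes the proof. ∎
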